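# THE BEST ORDER OF REGULARIZATION OF A UNILATERAL OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization method replaces the function $t^+$, in an unconstrained formulation of the obstacle problem, by a uniform approximation whose derivative is bounded and has Lipschitz constant $O(1/\varepsilon)$. We determine how accurate this method can be away from the free boundary. For smooth nondegenerate data with a smooth interior free boundary, we construct a nonconvex regularization with error $O(\varepsilon^{5/2})$. This exponent is optimal. On a fixed compact family of radial data, in any dimension, the worst-case error of the regularized minimizers is at least $c\varepsilon^{5/2}$ for every regularization, and at least $c\varepsilon^{3/2}$ for every convex one.

**Mathematics Subject Classification.** 35J86, 35R35, 35B25, 65K15.

**Keywords and phrases.** Regularization, obstacle, order barrier, free boundary.

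## 1. Introduction

Throughout, $\Omega\subset\mathbb R^n$ is a smooth bounded domain. Given a load $f$, an obstacle $\psi$ and boundary values $g\ge\psi$, the solution $u$ of the unilateral obstacle problem minimizes $\int_\Omega(\frac12|\nabla v|^2+fv)\,dx$ among the functions $v\ge\psi$ with trace $g$. Put
$$F=f-\Delta\psi,\qquad F^+=\max(F,0),\qquad F^-=\min(F,0).$$
Addou, Mermri and Zahi [1, Theorem 1] showed that, when $F\in L^2(\Omega)$, the function $w=u-\psi$ minimizes
$$J(v)=\int_\Omega\Big(\frac12|\nabla v|^2+F^+v^++F^-v\Big)dx\tag{1}$$
among all $v\in H^1(\Omega)$ with trace $g-\psi$. They replace $v^+$ by a differentiable function $\phi_\varepsilon(v)$, which gives an approximation $u_\varepsilon$ of $u$. They propose three choices of $\phi_\varepsilon$ and observe that many others are possible.

We ask how good the best choice is. To fix the meaning of $\varepsilon$, we require that $\phi_\varepsilon'$ be bounded with Lipschitz constant $O(1/\varepsilon)$. An error of order $\varepsilon$ at the free boundary is then unavoidable in general (Remark 2), so we measure the error away from it. For regular data, as defined in Section 2, the best order is $5/2$.

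* There is a nonconvex choice, independent of the data and of $n$, such that for small $\varepsilon$ the regularized equation has a unique solution, $u_\varepsilon\ge\psi$, and the error away from the free boundary is $O(\varepsilon^{5/2})$ (Theorem 2).
* On a fixed compact family of radial data, no choice has worst-case error $o(\varepsilon^{5/2})$, and no convex choice has worst-case error $o(\varepsilon^{3/2})$. Here $\phi_\varepsilon$ may depend on $\varepsilon$ in an arbitrary way (Theorem 4).
* The choices obtained by rescaling a profile, in the sense of Section 2, have order exactly $1$, $3/2$, $2$ or $5/2$, and all four values occur (Theorem 3).

In low dimensions the limit $5/2$ is caused by the variable coefficient $F$, which is what [1] adds to the case $F\equiv1$ of Huang, Han and Zhou [9]. If $F\equiv1$ and $n\le3$, our regularization has error $O(\varepsilon^3)$. If $F\equiv1$ and $n\ge4$, no profile has order above $5/2$.

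The estimate proved in [1] is $O(\sqrt\varepsilon)$ in $H^1$. The classical maximum-norm estimate for penalized obstacle problems is $O(\varepsilon)$; see Nochetto [11] and Hafemeyer, Kahle and Pfefferer [6], who also find it numerically sharp for their penalty. These estimates do not need a smooth free boundary. We know of no earlier regularization of order $5/2$, and of no lower bound valid for all regularizations.

Several of our tools come from elsewhere. Matched expansions were applied to penalized American options in [8], and our construction to all orders follows the pattern used for diffuse interfaces [5]. Cancelling error terms by adjusting a transition profile is a known idea for phase fields [2] and for volume penalization [7]. To handle the loss of convexity we use a form of the sliding method [3].

## 2. Formulation of the problem and choice of the regularization

A *regularization* is a family $\phi_\varepsilon\in C^1(\mathbb R)$ such that, for some constant $L$,
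$$\sup_t|\phi_\varepsilon(t)-t^+|\to0\ \ (\varepsilon\to0),\qquad|\phi_\varepsilon'|\le L,\qquad\operatorname{Lip}(\phi'_\varepsilon)\le L/\varepsilon.\tag{2}$$
The three choices of [1] satisfy (2). Let $J_\varepsilon$ be the functional (1) with $\phi_\varepsilon(v)$ in place of $v^+$. We denote by $w_\varepsilon=u_\varepsilon-\psi$ any minimizer of $J_\varepsilon$ with trace $g-\psi$. It exists by the direct method and solves
$$\Delta w_\varepsilon=F^+\phi_\varepsilon'(w_\varepsilon)+F^-\ \text{ in }\Omega,\qquad w_\varepsilon=g-\psi\ \text{ on }\partial\Omega.\tag{3}$$
For convex $\phi_\varepsilon$ this is the regularized problem of [1]. In all cases, the strong convexity of $J$ gives
$$\tfrac12\|\nabla(w_\varepsilon-w)\|_{L^2}^2\le J(w_\varepsilon)-J(w)\le2\|F^+\|_{L^1}\sup_t|\phi_\varepsilon(t)-t^+|\to0.\tag{4}$$

The data are called *regular* if:

* $f,\psi,g$ are $C^\infty$ up to the boundary, and $g>\psi$ on $\partial\Omega$;
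* the contact set $\Lambda=\{w=0\}$ is the closure of a nonempty open set with $C^\infty$ boundary $\Gamma$;
* $F>0$ on $\Lambda$.

This is the situation of a nondegenerate problem with no singular free boundary points [4, 10]. We put $D=\Omega\setminus\Lambda$. Then $w\in C^\infty(\overline D)$, $\Delta w=F$ in $D$, and $w=|\nabla w|=0$ on $\Gamma$.

A *profile* is a function $\Phi\in C^1(\mathbb R)$, with derivative $\beta=\Phi'$, such that for some $a<b$
$$\Phi=0\text{ on }(-\infty,a],\quad\beta\in C^\infty([a,\infty)),\quad\beta'(a+)>0,\quad\beta>0\text{ on }(a,\infty),\quad\beta=1\text{ on }[b,\infty).$$
It defines the regularization $\phi_\varepsilon(t)=\varepsilon\Phi(t/\varepsilon)$. We define $m$ by $\Phi(t)=t-m$ for $t\ge b$.

Let $U:\mathbb R\to(a,\infty)$ be the solution of $U'=\sqrt{2\Phi(U)}$ normalized by
$$U(r)=m+r^2/2\quad\text{for }r\ge r_0:=\sqrt{2\Phi(b)}.$$
Then $U''=\beta(U)$. The function $p=U'$ is comparable to $e^{\lambda r}$ as $r\to-\infty$, where $\lambda=\beta'(a+)^{1/2}$. With $I(r)=\int_{-\infty}^rp^2$, set
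$$M_j=\int_{\mathbb R}r^j\big(p^2-(r^+)^2\big)dr,\qquad N=\int_{\mathbb R}\frac{(I-rp^2/3)^2}{p^2}\,dr,\qquad A=N-\frac49M_2.\tag{5}$$
The integrand of $N$ is positive for $r<0$. Hence $N>0$, and **$A$ and $M_2$ never vanish together**.

**Lemma 1.** *(i) There are convex profiles with $m=0$, and each of them has $M_0>0$.*

*(ii) Every sufficiently small vector of $\mathbb R^4$ is the value of $(a,M_0,M_1,A)$ for some profile with $m=0$ and $b=2$.*

*Proof.* (i) Any convex profile can be translated so that $m=0$. Then $\Phi\ge t^+$ and $\Phi\not\equiv t^+$. The substitution $t=U(r)$ gives $M_0=\int(\sqrt{2\Phi(t)}-\sqrt{2t^+})\,dt>0$.

(ii) Let $p_*$ come from a profile as in (i). Choose $\chi_0,\dots,\chi_3\in C_c^\infty(1,2)$ such that the matrix $(\int r^j\chi_i)_{0\le i,j\le3}$ is the identity. For small $\sigma>0$ and $c\in\mathbb R^4$, put
$$p(r)=\sigma p_*(r/\sigma)+\sum_ic_i\chi_i(r).$$
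Then $p>0$ and $p'>0$. Let $U$ be the primitive of $p$ that equals $r^2/2$ for $r\ge2$. The relation $\Phi(U)=p^2/2$ defines a profile with $m=0$, $b=2$ and $a=-\int(p-r^+)\,dr$.

As $\sigma\to0$, the map $c\mapsto(a,M_0,M_1,A)$ converges in $C^1$ near $c=0$. Indeed, the integrals over $(-\infty,1)$ do not depend on $c$ and tend to zero by scaling, while those over $(1,\infty)$ are smooth functions of $(c,\sigma^3)$. In the limit $N=O(|c|^2)$, so the limiting map is
$$c\mapsto(-c_0,\,2c_1,\,2c_2,\,-\tfrac89c_3)+O(|c|^2).$$
The inverse function theorem gives the result for small $\sigma$. □

## 3. Asymptotic expansion of the regularized solution

In this section and the next, the data are regular and $\phi_\varepsilon$ comes from a profile. We write $\delta=\sqrt\varepsilon$. Constants $c,C>0$ do not depend on $\varepsilon$.

Let $d$ be the signed distance to $\Gamma$ in the metric $F|dx|^2$, positive in $D$. On a small tube $\{|d|\le2d_0\}$ we have $|\nabla d|^2=F>0$. Outside the tube we extend $d$ by $\pm2d_0$. In the geodesic normal coordinates $(y,d)$, $y\in\Gamma$, of this metric,
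$$F^{-1}\Delta=\partial_d^2+\kappa(y,d)\partial_d+\mathcal T_d,\qquad\kappa=\frac{\Delta d}F=\kappa_0+\kappa_1d+\kappa_2d^2+\cdots.$$
Here $\mathcal T_d$ is a differential operator in $y$ that annihilates constants. For $d\ge0$ we have $w=d^2/2+O(d^3)$. We fix a cutoff $\chi\in C_c^\infty(-2d_0,2d_0)$ with $0\le\chi\le1$ and $\chi=1$ on $[-d_0,d_0]$.

**Theorem 1.** *For small $\varepsilon$, equation (3) has exactly one solution, and $w_\varepsilon\ge a\varepsilon$. There are a constant $R$ and functions $v_j\in C^\infty(\overline D)$, $j\ge2$, harmonic in $D$ and zero on $\partial\Omega$, such that for all $k\ge2$ and $l\ge0$*
$$\Big\|u_\varepsilon-u-\sum_{j=2}^k\delta^jv_j\Big\|_{C^l(\{d\ge(R+1)\delta\})}\le C\delta^{k+1},\tag{6}$$
$$|u_\varepsilon-u-a\varepsilon|\le C\varepsilon e^{-c|d|/\delta}+C\delta^{k+1}\quad\text{on }\{d\le(R+1)\delta\}.\tag{7}$$

We need three lemmas. The first concerns the equation for $\varepsilon V(y,r)$, where $r=d/\delta$ and primes denote derivatives in $r$:
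$$V''+\delta\kappa(y,\delta r)V'+\delta^2\mathcal T_{\delta r}V=\beta(V).\tag{8}$$
Let $\mathcal X$ be the space of smooth functions on $\Gamma\times\mathbb R$ that are polynomials in $r$ for $r\ge r_0$, and whose derivatives of every order $\ge0$ are $O(|r|^Ce^{\lambda r})$ as $r\to-\infty$. We put $v_0=w$ and $v_1=0$.

**Lemma 2.** *There are functions $v_j\in C^\infty(\overline D)$, $j\ge2$, harmonic in $D$ and zero on $\partial\Omega$, and a formal solution $V=\sum_{j\ge0}\delta^jV_j$ of (8), such that $V_0=U$, $V_j\in\mathcal X$ for $j\ge1$, and*
$$V_j=P_j:=\sum_{i+l=j+2}\frac{r^l}{l!}\,\partial_d^lv_i(y,0)\quad\text{for }r\ge r_0.\tag{9}$$

*Proof.* For $j=0$, take $v_2=m$ on $\Gamma$. Suppose that $V_0,\dots,V_{j-1}$ and $v_2,\dots,v_{j+1}$ are known. The coefficient of $\delta^j$ in (8) reads
$$V_j''-\beta'(U)V_j=G_j,$$
where $G_j\in\mathcal X$ is determined by the preceding terms. Since $p''=\beta'(U)p$, for every smooth function $\alpha(y)$ this equation has the solution
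$$V_j=p(r)\Big(\alpha(y)+\int_0^r\frac1{p(s)^2}\int_{-\infty}^sG_j(y,t)p(t)\,dt\,ds\Big)\in\mathcal X.$$

The series $\sum\delta^jP_j$ is the Taylor expansion of $\delta^{-2}\sum\delta^iv_i(y,\delta r)$. It therefore solves (8) with right-hand side $1$, whichever harmonic functions $v_i$, $i\ge2$, are used. Hence $P_j''=G_j=V_j''$ for $r\ge r_0$, and $V_j-P_j$ is affine there. As $p=r$ for $r\ge r_0$, we can choose $\alpha$ to cancel the slope. We then cancel the constant term by choosing $v_{j+2}$ on $\Gamma$, which determines $v_{j+2}$. □

**Lemma 3.** *For small $\varepsilon$, every solution of (3) satisfies $w_\varepsilon\ge a\varepsilon$. For any choice of solutions, $w_\varepsilon\to w$ uniformly, and $w_\varepsilon/\varepsilon\to a$ locally uniformly in the interior of $\Lambda$.*

*Proof.* On $\{w_\varepsilon<a\varepsilon\}$ we have $\Delta w_\varepsilon=F^-\le0$, so this set is empty.

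The right-hand side of (3) is bounded, so $w_\varepsilon$ is bounded in $W^{2,q}(\Omega)$ for all $q<\infty$. Any limit $w_*$ is nonnegative. It satisfies $\Delta w_*=F$ on $\{w_*>0\}\cup\{F<0\}$, and $\Delta w_*=0$ a.e. on $\{w_*=0\}$. Thus $\Delta w_*\le F$, with equality where $w_*>0$. These conditions characterize $w$.

Finally, fix $\eta,\rho>0$, and suppose that $B(x_0,\rho)\subset\Lambda$ and $w_\varepsilon(x_0)>(a+\eta)\varepsilon$. On $B(x_0,\rho)\cap\{w_\varepsilon>(a+\eta)\varepsilon\}$ we have $\Delta w_\varepsilon\ge c_\eta>0$. The maximum principle for $w_\varepsilon-c_\eta|x-x_0|^2/(2n)$ gives a point of $\partial B(x_0,\rho)$ where $w_\varepsilon\ge a\varepsilon+c_\eta\rho^2/(2n)$. This is impossible for small $\varepsilon$. □

For the rest of this section we modify $\beta$ on $(-\infty,a)$ so that it is smooth on $\mathbb R$, and we set
$$\mathcal N(v)=\Delta v-F^+\beta(v/\varepsilon)-F^-.$$
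By Lemma 3, the solutions of the original equation (3) satisfy $\mathcal N(w_\varepsilon)=0$.

**Lemma 4.** *Fix $R>0$. Let $W=W_\varepsilon$ be bounded in $C^2(\overline\Omega)$ and equal to $g-\psi$ on $\partial\Omega$. Assume that*
$$W\ge(b+1)\varepsilon,\qquad\|W-w\|_{C^2}=O(\delta)\qquad\text{on }\{d\ge R\delta\},\tag{10}$$
$$\frac W\varepsilon=U(r)+O(\delta),\quad\nabla W=O(\delta),\quad\nabla^2W=U''(r)\nabla d\otimes\nabla d+O(\delta)\qquad\text{on }\{d\le R\delta\}.\tag{11}$$
*Then, for small $\varepsilon$, every solution of (3) satisfies $\|w_\varepsilon-W\|_\infty\le C\|\mathcal N(W)\|_\infty$.*

*Proof.* **Step 1: a family of barriers.** Let $z$ solve $-\Delta z=1$ in $D$, with $z=0$ on $\Gamma$ and $z=1$ on $\partial\Omega$. By Hopf's lemma, and since $d_0$ is small, $\theta=z/(\nabla d\cdot\nabla w)$ is smooth and positive on the part of the tube where $d\ge0$. Extend it to a smooth positive function on the whole tube. Put
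$$\xi=\chi(d)\theta\nabla d,\qquad\zeta=(1-\chi(d))z\ \text{ in }\overline D,\qquad\zeta=0\ \text{ in }\Lambda.$$
Then $z=\xi\cdot\nabla w+\zeta$ in $\overline D$. With $\mathcal Av=2\sum_{i,j}\partial_i\xi_j\,\partial_{ij}v+\Delta\xi\cdot\nabla v$, this gives
$$\mathcal Aw+\xi\cdot\nabla F+\Delta\zeta=-1\quad\text{in }\overline D.\tag{12}$$
Since $\beta'(a)>0$ and $\beta>0$ on $(a,\infty)$, there is $\eta\in(0,1)$ such that
$$\beta(t)+\eta F(x)\beta'(t)\ge c>0\quad\text{for }t\ge a,\ d(x)\le d_0.\tag{13}$$
Let $X_\tau$ be the flow of $\xi$, and put $W^\tau=W\circ X_\tau+\tau(\zeta+\eta\varepsilon)$. We claim that there is $\tau_0>0$ such that, for small $\varepsilon$ and with $x'=X_\tau(x)$,
$$\frac{\mathcal N(W^\tau)(x)-\mathcal N(W)(x')}{\tau}\le-c\qquad(0<|\tau|\le\tau_0).\tag{14}$$
To prove this we use
$$\Delta(W\circ X_\tau)(x)=(\Delta W+\tau\mathcal AW)(x')+O(\tau^2),\qquad F(x)=(F-\tau\,\xi\cdot\nabla F)(x')+O(\tau^2).$$

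If $d(x')\ge R\delta$, both values of $\beta$ occurring in (14) equal $1$. By (10) and (12), the quotient is $-1+O(\delta+|\tau|)$.

If $d(x')\le R\delta$, then $\zeta$ vanishes near $x$. By (11), the quotient equals
$$\beta(U(r))\,G-\eta F\beta'(U(r))+O(\delta+|\tau|),\qquad G=2\sum_{i,j}\partial_i\xi_j\,\partial_id\,\partial_jd+\xi\cdot\nabla F,$$
evaluated at $x'$. On $\Gamma$ we have $\nabla^2w=\nabla d\otimes\nabla d$, so (12) gives $G=-1+O(|d|)$. Moreover $|d|\beta(U(r))=O(\delta)$ for $r\le R$. Now (14) follows from (13).

**Step 2: $W^{-\tau_0}<w_\varepsilon<W^{\tau_0}$ for small $\varepsilon$.** The functions $W^\tau$ converge uniformly to $w^\tau=w\circ X_\tau+\tau\zeta$. This family is nondecreasing in $\tau$, and its derivative at $\tau=0$ is $z>0$ outside $\Lambda$. The flow crosses $\Gamma$ transversally, so for some $d_1\in(0,d_0)$
$$X_{\tau_0}\{d\ge-d_1\}\subset\{d>0\},\qquad X_{-\tau_0}\{d\le d_1\}\subset\{d\le-d_1\}.$$
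Thus $w^{\tau_0}>w$ on $\{d\ge-d_1\}$, and uniform convergence gives the upper bound there. On $\{d\le-d_1\}$ it follows from $W^{\tau_0}/\varepsilon\ge a+\eta\tau_0-C\delta$ and Lemma 3.

Likewise, $w^{-\tau_0}<w$ on $\{d\ge d_1\}$, which gives the lower bound there. On $\{d\le d_1\}$ we have $W^{-\tau_0}/\varepsilon\to a-\eta\tau_0$, whereas $w_\varepsilon/\varepsilon\ge a$.

**Step 3: sliding.** Let $\tau$ be the least number in $[0,\tau_0]$ such that $w_\varepsilon\le W^\tau$. If $\tau>0$, the two functions touch at an interior point, and there $\mathcal N(W^\tau)\ge\mathcal N(w_\varepsilon)=0$. By (14), $c\tau\le\|\mathcal N(W)\|_\infty$. The same argument applies from below. Since $|W^\tau-W|\le C|\tau|$, the lemma follows. □

*Proof of Theorem 1.* Fix $k\ge2$, and define
$$W=\begin{cases}\varepsilon a+\varepsilon\chi(d)\big(\sum_{j=0}^k\delta^jV_j(y,d/\delta)-a\big),&d\le R\delta,\\[3pt] w+\sum_{j=2}^{k+2}\delta^jv_j,&d\ge(R+1)\delta.\end{cases}$$
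In the remaining strip, join the two expressions with a cutoff in $d/\delta$. By (9), they differ there by $O(\delta^{k+3-l})$ in $C^l$. We choose $R\ge r_0$, independently of $k$, so large that $W\ge(b+2)\varepsilon$ on $\{d\ge R\delta\}$ for small $\varepsilon$. Then (10) and (11) hold.

The residual $\mathcal N(W)$ vanishes in the outer region and is $O(\delta^{k+1})$ in the strip. It is also $O(\delta^{k+1})$ in the inner region. Indeed, in the Taylor remainder of (8) every power of $r$ is multiplied by an exponentially decaying factor, and $\chi$ contributes only exponentially small terms. Lemma 4 gives $\|w_\varepsilon-W\|_\infty\le C\delta^{k+1}$ for every solution of (3).

Next write $\Delta w_\varepsilon=F+F^+(\beta(w_\varepsilon/\varepsilon)-1)$. The last term is supported in $\{d\le d_0\}$, where $F^+$ is smooth. Elliptic regularity bounds $\|w_\varepsilon-W\|_{C^{2l}}$ by a power of $1/\delta$ whose exponent is independent of $k$. By interpolation, $\|w_\varepsilon-W\|_{C^l}$ is smaller than any prescribed power of $\delta$ once $k$ is large. This proves (6) and (7).

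In particular, $w_\varepsilon$ itself satisfies the hypotheses of Lemma 4. Its residual is zero, so any other solution coincides with it. □

## 4. *A priori* error estimates

We now compute the first nonzero term of (6).

**Lemma 5.** *On $\Gamma$ we have $v_2=m$ and $v_3=M_0\kappa_0$. If $m=M_0=0$, then $v_4=M_1(\kappa_0^2+\kappa_1)$. If $m=M_0=M_1=0$, then*
$$v_5=A\Big(\mathcal T_0\kappa_0-\kappa_0\kappa_1-\frac12\kappa_0^3\Big)+M_2\Big(\kappa_2+\frac32\kappa_0\kappa_1+\frac12\kappa_0^3\Big).\tag{15}$$

*Proof.* Suppose that $h$ decays exponentially at $-\infty$ and is a polynomial for $r\ge r_0$. Then $\int_{-\infty}^rh$ is a polynomial for $r\ge r_0$, and we denote its constant term by $[h]$. Thus $[r^jp^2]=M_j$, and $[h']$ is the constant term of $h$. In particular $[(rh)']=0$, so
$$[rh']=-[h],\qquad[I]=-M_1,\qquad[rI]=-\tfrac12M_2.\tag{16}$$
Multiplying (8) by $V'$ and integrating gives the identity of formal series
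$$\frac12V'^2+\int_{-\infty}^r\big(\delta\kappa V'^2+\delta^2V'\,\mathcal TV\big)=\Phi(V).\tag{17}$$
For $r\ge r_0$ we have $\Phi(V)=V-m$. Taking constant terms and using (9), we obtain on $\Gamma$
$$\sum_{j\ge0}\delta^jv_{j+2}=m+\frac12\Big(\sum_{j\ge1}\delta^j\partial_dv_{j+1}\Big)^2+\big[\delta\kappa V'^2+\delta^2V'\,\mathcal TV\big].\tag{18}$$
This gives $v_2$ and $v_3$.

Assume that $m=M_0=0$, so that $v_2=v_3=0$ in $D$. Then $V_1=\kappa_0Y$, where $Y=Y(r)$ decays at $-\infty$ and satisfies
$$Y''-\beta'(U)Y=-p,\qquad pY'-p'Y=-I,\qquad Y=-r^3/6\ \text{ for }r\ge r_0.$$
Since $2pY'=(pY)'-I$, we have $2[pY']=M_1$. The coefficient of $\delta^2$ in (18) is $2\kappa_0^2[pY']+\kappa_1M_1$, which is the stated value of $v_4$.

Assume also that $M_1=0$. Then $v_4=0$, and $V_2$ is a multiple of $r^4$ for $r\ge r_0$. The coefficient of $\delta^3$ in (18) is
$$v_5=\kappa_0\big[\kappa_0^2Y'^2+2pV_2'\big]+2\kappa_0\kappa_1[rpY']+\kappa_2M_2+[pY]\,\mathcal T_0\kappa_0.\tag{19}$$
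We evaluate the brackets in turn. First,
$$pY=\Big(\frac{IY}p\Big)'+\frac{I^2}{p^2},\qquad\frac{I^2}{p^2}=\frac{(I-rp^2/3)^2}{p^2}+\frac23rI-\frac19r^2p^2.$$
Hence $[pY]=N-\frac49M_2=A$. From (16) and the identity $Y'^2+\beta'(U)Y^2=(YY')'+pY$, it follows that
$$2[rpY']=\tfrac12M_2-A,\qquad[Y'^2+\beta'(U)Y^2]=A.$$
Finally, the coefficient of $\delta^2$ in (17) gives
$$pV_2'-p'V_2=\frac{\kappa_0^2}2\big(\beta'(U)Y^2-Y'^2\big)-\int_{-\infty}^r\big(2\kappa_0^2pY'+\kappa_1sp^2\big)ds.$$
Since $[(pV_2)']=0$, we have $2[pV_2']=[pV_2'-p'V_2]$. Using (16) again,
$$\big[\kappa_0^2Y'^2+2pV_2'\big]=\kappa_0^2\big(\tfrac12A+2[rpY']\big)+\kappa_1M_2=\tfrac12\kappa_0^2(M_2-A)+\kappa_1M_2.$$
Substitution in (19) proves (15). □

When $F\equiv1$ these coefficients are geometric. Let $k_i$ be the principal curvatures of $\Gamma$, let $\sigma_j$ be their elementary symmetric functions, and put $H=\sigma_1$. Then $\kappa=\sum_ik_i/(1+k_id)$ and $\mathcal T_0=\Delta_\Gamma$. Under the respective hypotheses of Lemma 5, Newton's identities give
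$$v_3=M_0H,\qquad v_4=2M_1\sigma_2,\qquad v_5=A\Big(\Delta_\Gamma H+H\sum_ik_i^2-\frac12H^3\Big)+3M_2\sigma_3.\tag{20}$$
The factor multiplying $A$ is the Willmore operator of the free boundary.

**Theorem 2.** *There is a profile, equal to $t^+$ outside $(0,2)$, with the following property. For all regular data and small $\varepsilon$, equation (3) has a unique solution, $u_\varepsilon\ge\psi$, and*
$$|u_\varepsilon(x)-u(x)|\le C\varepsilon^{5/2}+C\varepsilon\,e^{-c\operatorname{dist}(x,\Gamma)/\sqrt\varepsilon}\qquad(x\in\Omega).$$
*If $F\equiv1$ and $n\le3$, then $\varepsilon^{5/2}$ can be replaced by $\varepsilon^3$.*

*Proof.* By Lemma 1, there is a profile with $b=2$ and $a=m=M_0=M_1=A=0$. Lemma 5 gives $v_2=v_3=v_4=0$, and Theorem 1 gives the assertion. If $F\equiv1$ and $n\le3$, then $\sigma_3=0$, so $v_5=0$ by (20). □

Fix $n$. The *order* of a profile is the largest $q$ such that, for all regular data, $u_\varepsilon-u=O(\varepsilon^q)$ locally uniformly in $D$.

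**Theorem 3.** *The order of a profile is*
$$\begin{cases}1&\text{if }m\ne0,\\ 3/2&\text{if }m=0,\ M_0\ne0,\\ 2&\text{if }m=M_0=0,\ M_1\ne0,\\ 5/2&\text{if }m=M_0=M_1=0.\end{cases}$$
*All four cases occur, and convex profiles realize exactly the first two. If $n\ge4$, the order is the same when only data with $F\equiv1$ are considered.*

*Proof.* By Theorem 1 and Lemmas 1 and 5, it remains to find data for which the relevant $v_j$ is nonzero.

Any smooth function $\kappa(d)$ is realized by radial data. Indeed, solve
$$d''+\frac{n-1}\rho d'=\kappa(d)\,d'^2,\qquad d(1)=0,\quad d'(1)=1,$$
near $\rho=1$. Take a smooth positive radial $F$ equal to $d'(|x|)^2$ near $|x|=1$, and let $\psi=0$. Let $w$ vanish in the unit ball and solve $\Delta w=F$ outside it, with zero Cauchy data. This gives regular data in a slightly larger ball.

The choice $\kappa=1$ settles the first three cases. In the fourth, $\kappa=1$ gives $v_5=(M_2-A)/2$ on $\Gamma$, while $\kappa=d^2$ gives $v_5=M_2$. These numbers cannot both vanish.

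Now let $F\equiv1$ and $n\ge4$. For a spherical free boundary, $H$, $\sigma_2$ and $\sigma_3$ are nonzero. By (20), this settles the first three cases, and also the fourth when $A=0$.

If $A\ne0$, take $\Lambda=\{\sum_ix_i^4\le1\}$. The Cauchy–Kovalevskaya theorem provides a solution of $\Delta w=1$ near $\Gamma$ with zero Cauchy data. It is positive just outside $\Lambda$, so it defines regular data in a neighbourhood of $\Lambda$. At the point $(0,\dots,0,1)$ all the $k_i$ vanish and $\Delta_\Gamma H\ne0$. Hence $v_5\ne0$. □

**Remark 1.** The three choices of [1] are at best of first order, for all regular data. They satisfy $\phi_\varepsilon'(t)\le\min(t^+/\varepsilon,1)\le\beta(t/\varepsilon)$, where $\beta$ is obtained by rounding the upper corner of $\min(2t^+,1)$. This convex profile has $m>0$. By the comparison principle and Theorem 1, $u_\varepsilon-u\ge\varepsilon v_2-C\varepsilon^{3/2}$ on compact subsets of $D$, and $v_2>0$ in $D$.

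## 5. Lower error estimates for arbitrary regularizations

We now assume only (2). Thus $\phi_\varepsilon$ may have long tails, several scales, or a shape that changes with $\varepsilon$. No expansion is available in this generality, and we argue with the minimal energy instead.

**Theorem 4.** *Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge1$, and let $\psi=0$ and $g=25/2$. There is a family of positive radial loads $f$, depending smoothly on a parameter in a compact rectangle $Q$ and all giving regular data, with the following property. For every regularization satisfying (2), and every choice of minimizers, the error*
$$\eta_\varepsilon=\sup_Q\|u_\varepsilon-u\|_{L^\infty(\{u\ge1/10\})}$$
*satisfies $\eta_\varepsilon\ge c\,\varepsilon^{5/2}$ for small $\varepsilon$. If the $\phi_\varepsilon$ are convex, then $\eta_\varepsilon\ge c\,\varepsilon^{3/2}$ for small $\varepsilon$. The constant $c>0$ depends only on $n$ and $L$.*

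*Proof.* **Step 1: the data.** Choose a smooth function $\rho_0$ on $[-4,5]$ with $\rho_0'>0$ and $\rho_0(-4)=0$, affine near $-4$, such that $\rho_0'=\rho_0^{n-1}$ on $[-3,5]$. This is possible if $\rho_0(-3)$ is small. The weight $K_0=\rho_0^{n-1}/\rho_0'$ equals $1$ on $[-3,5]$.

Take $\alpha\in C_c^\infty(-\frac32,\frac32)$ with $\alpha(s)=2+s$ on $[-1,1]$. Choose $\tilde\alpha\in C_c^\infty(-\frac32,\frac32)$, equal to $\alpha$ for $s\ge-1$, such that
$$\omega_0:=\tfrac12\big(\tilde\alpha+(s\alpha)'\big)\ge0\quad\text{for }s\le-1.$$
This is possible because $\omega_0=2+\frac32s\ge\frac12$ on $[-1,1]$. Take also $\gamma\in C_c^\infty(2,5)$, nonnegative and positive on $[2.1,4.9]$. For small $|\mu|$ and $\nu\ge0$, set
$$K=K_0+\mu\tilde\alpha+\nu\gamma,\qquad B=K_0+\mu(s\alpha)'.$$
Let $\rho$ solve $\rho'=\rho^{n-1}/K$, with $\rho=\rho_0$ on $[-4,-3]$. We define a radial coordinate $s$ and the load by
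$$|x|=\frac{\rho(s)}{\rho(5)},\qquad f=\frac{\rho(5)^2B}{\rho^{n-1}\rho'}.$$
The load is smooth, positive, and constant near the origin. For a radial function $v(x)=V(s)$, the energy $J_\varepsilon(v)$ is a constant multiple of
$$\mathcal J_\varepsilon^{\mu,\nu}(V)=\int_{-4}^5\Big(\frac12KV'^2+B\,\phi_\varepsilon(V)\Big)ds.$$

Every minimizer $v$ of $J_\varepsilon$ is radial. Indeed, for an orthogonal map $O$, the maximum and the minimum of $v$ and $v\circ O$ are again minimizers, so they solve (3). By the strong maximum principle, $v-v\circ O$ vanishes either everywhere or nowhere. Its mean is zero, so it vanishes everywhere.

The exact solution is $W(s)=0$ for $s\le\tau$ and
$$W(s)=\int_\tau^s\frac1{K(t)}\int_\tau^tB(t')\,dt'\,dt\quad\text{for }s\ge\tau,$$
where $\tau=\tau(\mu,\nu)$ is determined by $W(5)=25/2$. The value $W(5)$ has negative derivatives with respect to $\tau$ and $\nu$. If $\nu=0$, then $B=(sK)'$ for $s\ge0$. Therefore
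$$\tau=0\quad\text{and}\quad W=\tfrac12(s^+)^2\qquad\text{for }\nu=0\text{ and all small }\mu.\tag{21}$$
For $\mu=0$ and $\tau=-2$, the value $W(5)$ equals $49/2$ at $\nu=0$ and is less than $10$ for large $\nu$. Hence $\tau(0,\nu_0)=-2$ for some $\nu_0>0$.

Let $Q=[-\mu_0,\mu_0]\times[0,\nu_0]$ with $\mu_0$ small. On $Q$ we have $-3<\tau\le0$, so the data are regular and $W\ge2$ on $[2,5]$. When $\nu=\nu_0$, we also have $W\ge1/10$ on $[-\frac32,5]$.

**Step 2: the error controls differences of energy.** Let $E_\varepsilon(\mu,\nu)$ be the minimum of $\mathcal J_\varepsilon^{\mu,\nu}$ subject to $V(5)=g$. Let $E(\mu,\nu)$ be the corresponding minimum with $t^+$ in place of $\phi_\varepsilon$, and put $\mathcal D=E_\varepsilon-E$.

Both $E_\varepsilon$ and $E$ are minima of affine functions of $(\mu,\nu)$. They are therefore concave near $Q$ and Lipschitz on $Q$. Almost everywhere on any segment, their derivatives are obtained by differentiating the functional at any minimizer.

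A minimizer $V$ satisfies $KV'=\int_{-4}^sB\phi_\varepsilon'(V)$. Hence $V'$ and $V''$ are bounded on $[-3,5]$, uniformly in $\varepsilon$, and
$$(\phi_\varepsilon(V))'=\frac{((KV')^2)'}{2KB}.$$
The analogous identity holds for $W$. Two integrations by parts give
$$\partial_\nu\mathcal D=\frac12\int\gamma\,(V'^2-W'^2),\qquad\partial_\mu\mathcal D=\int\omega_\mu(V'^2-W'^2),\qquad\omega_\mu=\frac{\tilde\alpha}2+\frac{K^2}2\Big(\frac{s\alpha}{KB}\Big)'.\tag{22}$$
For $\omega=\gamma$ or $\omega=\omega_\mu$,
$$\Big|\int\omega(V'^2-W'^2)\Big|=\Big|\int(V-W)\big(\omega(V'+W')\big)'\Big|\le C\sup_{\operatorname{supp}\omega}|V-W|.$$
Thus $|\partial_\nu\mathcal D|\le C\eta_\varepsilon$ on every vertical segment of $Q$, and $|\partial_\mu\mathcal D|\le C\eta_\varepsilon$ on the side $\nu=\nu_0$. Integrating along the path $(0,0)\to(0,\nu_0)\to(\pm\mu_0,\nu_0)\to(\pm\mu_0,0)$, we obtain
$$|\mathcal D(\pm\mu_0,0)-\mathcal D(0,0)|\le C\eta_\varepsilon.\tag{23}$$

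**Step 3: the error at the free boundary.** From now on, $V$ is the chosen minimizer for $(\mu,\nu)=(0,0)$. Thus $V''=\phi_\varepsilon'(V)$ on $[-3,5]$. Put
$$e=V-\tfrac12(s^+)^2,\qquad G(t)=\frac{e(t)-e(-t)}{t^2}.$$
By (4), $G(1)\to0$ as $\varepsilon\to0$. Let $t_0=c_0\sqrt\varepsilon$, where $c_0>0$ satisfies $8L(1+3L)c_0^2<1$. We claim that
$$|G(t)|\ge\tfrac1{12}\quad\text{for some }t\in\{t_0,2t_0\}.\tag{24}$$

Otherwise, we would have
$$V(2t_0)-2V(t_0)+2V(-t_0)-V(-2t_0)\ge\tfrac12t_0^2,$$
and, by the mean value theorem, $|V'|\le t_0$ at some point of $(-t_0,t_0)$. By (2), it would follow that $|V'|\le(1+3L)t_0$ and $|V'''|\le L(1+3L)t_0/\varepsilon$ a.e. on $[-2t_0,2t_0]$. The difference above vanishes on quadratic polynomials, so Taylor's formula bounds it by
$$4t_0^3\|V'''\|_\infty\le4L(1+3L)c_0^2\,t_0^2<\tfrac12t_0^2.$$
This contradiction proves (24). We fix such a $t$.

**Step 4: strict concavity of the energy.** Define
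$$\Theta(s)=\min(t^{-2},s^{-2})-1\ \text{ for }|s|\le1,\qquad\Theta(s)=0\ \text{ otherwise}.$$
On $(-1,1)$ we have $s\Theta'+2\Theta=2t^{-2}\mathbf 1_{\{|s|<t\}}-2$. Moreover,
$$\int\big(\Theta'^2+\varepsilon^{-1}\Theta^2\big)\le C\big(t^{-5}+\varepsilon^{-1}t^{-3}\big)\le C\varepsilon^{-5/2}.$$
On $[-1,1]$ the weights are $K=1+\mu(2+s)$ and $B=1+\mu(2+2s)$. The first variation of $\mathcal J_\varepsilon^{\mu,0}$ at $V$ in the direction $\Theta$ is therefore
$$\mu\int(sV''-V')\Theta=-\mu\int V'(s\Theta'+2\Theta)=2\mu\big(G(1)-G(t)\big).$$
For small $\varepsilon$, its absolute value is at least $|\mu|/10$. By the Lipschitz bound in (2), for every $\theta\in\mathbb R$,
$$\mathcal J_\varepsilon^{\mu,0}(V+\theta\Theta)\le\mathcal J_\varepsilon^{\mu,0}(V)+2\theta\mu\big(G(1)-G(t)\big)+C\theta^2\varepsilon^{-5/2}.$$
Minimizing over $\theta$ gives
$$E_\varepsilon(\pm\mu_0,0)\le\mathcal J_\varepsilon^{\pm\mu_0,0}(V)-c\,\varepsilon^{5/2}.$$

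Now $\mathcal J_\varepsilon^{\mu,0}(V)$ is affine in $\mu$. So is $E(\mu,0)$, because by (21) the exact minimizer does not depend on $\mu$. The computation leading to (22) shows that the difference of their slopes is
$$S=\int\omega_0\big(V'^2-(s^+)^2\big)ds.$$
Consequently
$$\mathcal D(\pm\mu_0,0)\le\mathcal D(0,0)\pm\mu_0S-c\,\varepsilon^{5/2}.$$
Choosing the sign opposite to that of $S$ and using (23), we find
$$\mu_0|S|+c\,\varepsilon^{5/2}\le C\eta_\varepsilon.\tag{25}$$
This proves the first assertion.

**Step 5: convex regularizations.** If $\phi_\varepsilon$ is convex, then $0\le\phi_\varepsilon'\le1$, since $\phi_\varepsilon(t)-t^+$ is bounded. Hence $e$ is concave on $[0,5]$. Also $|e|\le\eta_\varepsilon$ on $[\frac12,5]$. It follows that $e'\ge-C\eta_\varepsilon$ on $[0,\frac32]$ and $|e'|\le C\eta_\varepsilon$ on $[1,\frac32]$. Using the sign conditions on $\omega_0$ and the boundedness of $e'$, we obtain
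$$S=\int\omega_0\big(e'^2+2s^+e'\big)ds\ge\frac12\int_{-1}^1e'^2\,ds-C\eta_\varepsilon.$$
By (24) and the Cauchy–Schwarz inequality, $\int_{-t}^te'^2\ge t^3/288\ge c\,\varepsilon^{3/2}$. Together with (25), this gives $\eta_\varepsilon\ge c\,\varepsilon^{3/2}$. □

**Remark 2.** By (24), for the datum $(\mu,\nu)=(0,0)$ every regularization satisfies $\|u_\varepsilon-u\|_{L^\infty(\Omega)}\ge c\varepsilon$. A layer term as in Theorem 2 therefore cannot be avoided.

**Remark 3.** Both exponents in Theorem 4 are attained. The constants of Theorem 1 are uniform on $Q$, because $d$, $v_j$, $V_j$, $\xi$ and $\zeta$ can be chosen to depend smoothly on $(\mu,\nu)$, and the proof of Lemma 3 applies to convergent sequences of parameters. Thus $\eta_\varepsilon=O(\varepsilon^{5/2})$ for the profile of Theorem 2, and $\eta_\varepsilon=O(\varepsilon^{3/2})$ for any convex profile with $m=0$. For the restricted class $F\equiv1$ with $n=2$ or $3$, we have shown only that the best order is at least $3$.
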